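# Nonlinear Filtering: Particle Convergence from One Covariance Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Del Moral's 1996 convergence theorem for the interacting particle filter with multinomial selection at every step. The setting is the original one: the test function is bounded, the time horizon is finite, and the normalised likelihoods have bounded one-step second moments. The likelihoods themselves may vanish or be unbounded, and the number of particles is arbitrary. An entrywise bound on one covariance matrix gives a closed scalar recursion for the variance of the weighted particle measure. The theorem follows with its original constants, together with a stronger mean square estimate.

KEYWORDS: nonlinear filtering, interacting particle systems, sampling-resampling, mean square error

AMS SUBJECT CLASSIFICATION: 60G35, 65C05, 65C35, 93E11

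## 1. Introduction

Let $X$ be a Markov chain on $S=\mathbf R^d$ with initial law $\nu$ and transition kernel $K$, observed through

$$Y_n=h(X_n)+W_n,\qquad n\ge1. \tag{1.1}$$

Here $h:S\to\mathbf R$ is Borel, and the $W_n$ have densities $g_n$ and are independent of each other and of $X$. The optimal filter $\pi_n$ is the law of $X_n$ given $Y_1,\dots,Y_n$. The interacting particle filter, or bootstrap filter [7], approximates it by the empirical measure of $N$ particles which alternately move and are resampled. The main result of Del Moral [4, Theorem 6.1] bounds the error for bounded test functions, in mean and in probability, for every $N$. Its constants depend on the model only through the one-step second moments $v_n$ defined in (2.2) below. Our purpose is to prove this theorem as simply as possible.

Two methods are in common use. The first is an induction on the error of the normalised measure, as in Crisan and Doucet [3] and Mbalawata and Särkkä [9]. The shortest version we know is that of Rebeschini and van Handel [10, Section 1.1]. It combines separate estimates for prediction, sampling and correction, assumes $\kappa\le g_n\le\kappa^{-1}$, and bounds the error by $N^{-1/2}\sum_{p=1}^n(2\kappa^{-2})^p$. This method loses a factor 2 at each normalisation, so it does not give the theorem of [4], even for constant likelihoods (see Remark 5.1).

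The second method avoids that loss by weighting the particle measure so that it becomes unbiased. Its variance is then expanded over all earlier times. In [4] this takes multi-step likelihoods, backward conditional expectations, a double induction over increasing sequences of times, and separate estimates for the total mass and for the test function. Later treatments use the Feynman–Kac semigroup, with a martingale decomposition (Del Moral and Miclo [5], Schweizer [11]) or with coalescent trees (Cérou, Del Moral and Guyader [2]).

We keep the weight and dispense with the expansion. If $D_n$ is the largest variance of the weighted measure over test functions bounded by 1, then

$$D_n\le v_n\Big(D_{n-1}+\frac1N\Big). \tag{1.2}$$

Indeed, the weighted measure is an average of $N$ terms whose covariances are at most $v_nD_{n-1}$ and whose variances are at most $v_n(D_{n-1}+1)$. The proof uses no semigroup, no martingale decomposition and no separate estimate of the total mass. Its only induction is the iteration of this one step.

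Several ingredients are borrowed. The weight and its unbiasedness are due to Del Moral [4, Section 5.1]. The supremum of the variance over test functions is used by Schweizer [11, Section 3], following Eberle and Marinelli [6]; he bounds it through the martingale expansion, for $N$ above a threshold. A one-step recursion on the unnormalised error was used by Le Gland and Oudjane [8], whom we cite from memory; as we recall it, their likelihoods are bounded and errors are added by the triangle inequality. The normalisation identity (4.4) is standard in importance sampling [1, 3]. Our contribution is the covariance argument giving (1.2), which we have not found in this form elsewhere, and the observation that it suffices for the whole theorem. No result from these papers is used in the proofs.

Sections 2 and 3 define the filter and the particle system. Section 4 contains the covariance estimate and its iteration. Section 5 deduces the convergence theorems.

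## 2. Nonlinear filtering equation

### 2.1. Notation

All functions are Borel, and $\|f\|=\sup_x|f(x)|$. For a measure $\mu$ and a Markov kernel $L$ on $S$ we write

$$\mu f=\int f\,d\mu,\qquad Lf(x)=\int L(x,dz)f(z),\qquad (\mu L)f=\mu(Lf).$$

### 2.2. Bayes' formula and the likelihood functions

Fix a series of observations $Y=y$. Starting from $\pi_0=\nu$, Bayes' formula gives

$$\pi_nf=\pi_{n-1}K(G_nf),\qquad G_n(x)=\frac{g_n(y_n-h(x))}{\int g_n(y_n-h(z))\,(\pi_{n-1}K)(dz)}. \tag{2.1}$$

The denominator is the conditional density of $Y_n$ at $y_n$ given the earlier observations. It is therefore positive and finite for almost every $y$ under the law of $Y$, and we consider only such $y$. Set

$$v_n=\|K(G_n^2)\|,\qquad V_n(y)=\sum_{p=1}^n\log v_p,\qquad V_0=0. \tag{2.2}$$

This $V_n$ is the function defined in [4, (4.1)–(4.2)]. Since $v_n\ge\pi_{n-1}K(G_n^2)\ge(\pi_{n-1}KG_n)^2=1$, it is nonnegative and nondecreasing in $n$.

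## 3. Interacting particle systems

### 3.1. The algorithm

Fix $N\ge1$ and put $\pi_0^N=\nu$. Let $\mathcal F_n$ be the $\sigma$-field generated by the populations $\widehat x_0,x_1,\dots,\widehat x_{n-1},x_n\in S^N$, with $\mathcal F_0$ trivial. Given $\mathcal F_n$, the pairs $(\widehat x_n^i,x_{n+1}^i)$, $1\le i\le N$, are drawn independently as follows.

*Selection.* Draw $\widehat x_n^i$ from $\pi_n^N$.

*Exploration.* Draw $x_{n+1}^i$ from $K(\widehat x_n^i,\cdot)$.

The next selection law and the estimate of $\pi_n$ are

$$\pi_{n+1}^N=\frac{\sum_iG_{n+1}(x_{n+1}^i)\,\delta_{x_{n+1}^i}}{\sum_iG_{n+1}(x_{n+1}^i)},\qquad \widehat\pi_n^N=\frac1N\sum_i\delta_{\widehat x_n^i}. \tag{3.1}$$

The denominator in (2.1) cancels from (3.1), so this is the algorithm of [4, Section 3.1]. If all the likelihoods in (3.1) vanish, $\pi_{n+1}^N$ may be any probability measure chosen measurably from the particles. Our estimates hold for every such choice.

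Thus, given $\mathcal F_n$, the $\widehat x_n^i$ are i.i.d. with law $\pi_n^N$, and the $x_{n+1}^i$ are i.i.d. with law $\pi_n^NK$. The symbols $\mathsf P$, $\mathsf E$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to the particles, with $y$ fixed. We write $\tilde{\mathsf P}$ and $\tilde{\mathsf E}$ when the observations are averaged as well.

### 3.2. The associated weighted measures

Define

$$U_n=\prod_{p=1}^n\Big(\frac1N\sum_iG_p(x_p^i)\Big),\qquad \gamma_n=U_n\pi_n^N,\qquad \widehat\gamma_n=U_n\widehat\pi_n^N,$$

with $U_0=1$. Then $\gamma_0=\nu$, and (3.1) becomes

$$\gamma_{n+1}=\frac{U_n}N\sum_iG_{n+1}(x_{n+1}^i)\,\delta_{x_{n+1}^i},\qquad \widehat\gamma_n=\frac{U_n}N\sum_i\delta_{\widehat x_n^i}. \tag{3.2}$$

The first identity also holds when all the likelihoods vanish, because both sides are then zero.

## 4. Mean square estimates

For a random finite measure $\gamma$ with integrable total mass, put

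$$D(\gamma)=\sup_{\|f\|\le1}\operatorname{Var}(\gamma f).$$

The following lemma covers both formulas in (3.2).

**Lemma 4.1.** *Let $\mu$ be a random probability measure and $U\ge0$ a random variable, both measurable with respect to a $\sigma$-field $\mathcal F$. Put $\gamma=U\mu$, and suppose that $\mathsf EU=1$ and $D(\gamma)<\infty$. Let $L$ be a Markov kernel and $G\ge0$ a function with $\|L(G^2)\|\le v<\infty$. Given $\mathcal F$, let $\xi^1,\dots,\xi^N$ be i.i.d. with law $\mu L$, and put*

$$\gamma'=\frac UN\sum_iG(\xi^i)\,\delta_{\xi^i}.$$

*Then $L(Gf)$ is bounded for every bounded $f$, and*

$$\mathsf E(\gamma'f)=\mathsf E\big(\gamma L(Gf)\big),\qquad D(\gamma')\le v\Big(D(\gamma)+\frac1N\Big). \tag{4.1}$$

*Proof.* Let $\|f\|\le1$ and $\varphi=L(Gf)$. By the Cauchy–Schwarz inequality, $\|\varphi\|^2\le v$. The variable $\gamma'f$ is the average of the variables $Z_i=U\,G(\xi^i)f(\xi^i)$. Given $\mathcal F$, these are independent with mean $\gamma\varphi$, which proves the identity in (4.1).

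Since $U=\gamma1$ has mean 1,

$$\operatorname{Var}Z_i\le\mathsf EZ_i^2\le v\,\mathsf EU^2=v\big(\operatorname{Var}(\gamma1)+1\big)\le vD(\gamma)+v.$$

For $i\ne j$, conditional independence gives

$$\operatorname{Cov}(Z_i,Z_j)=\operatorname{Var}(\gamma\varphi)\le vD(\gamma).$$

Averaging the $N^2$ entries of the covariance matrix, we get $\operatorname{Var}(\gamma'f)\le vD(\gamma)+v/N$. □

**Proposition 4.1.** *Let $N\ge1$ and $n\ge0$, and suppose that $V_n(y)<\infty$. For every bounded $f$,*

$$\mathsf E\big((\widehat\pi_n^Nf-\pi_nf)^2\big)\le\frac{4c_n\|f\|^2}N,\qquad c_n=\sum_{p=0}^ne^{V_n-V_p}\le(n+1)e^{V_n}. \tag{4.2}$$

*Proof.* Note that $c_0=1$ and $c_{p+1}=1+v_{p+1}c_p$. We claim that, for $0\le p\le n$,

$$\mathsf E(\gamma_pf)=\pi_pf\ \text{ for all bounded }f,\qquad D(\gamma_p)+\frac1N\le\frac{c_p}N. \tag{4.3}$$

This holds for $\gamma_0=\nu$. If it holds at some $p<n$, then $\mathsf EU_p=1$, and Lemma 4.1 applies with $(U,\mu,L,G)=(U_p,\pi_p^N,K,G_{p+1})$. By (2.1) and (3.2), its conclusion is (4.3) at $p+1$.

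Apply the lemma once more, to $\gamma_n$, with $L$ the identity kernel and $G=1$. This shows that $\widehat\gamma_nf$ has mean $\pi_nf$ and that $D(\widehat\gamma_n)\le c_n/N$. Finally,

$$\widehat\pi_n^Nf-\pi_nf=(\widehat\gamma_nf-\pi_nf)-(\widehat\gamma_n1-1)\,\widehat\pi_n^Nf. \tag{4.4}$$

Since $|\widehat\pi_n^Nf|\le\|f\|$, each of the two terms has $L^2$ norm at most $\|f\|\sqrt{c_n/N}$. □

## 5. Convergence theorems

Inequalities (5.2) and (5.3) below are Theorem 6.1 of [4], with the same constants. When $V_T(y)=\infty$, that theorem is trivial.

**Theorem 5.1.** *Let $N\ge1$ and $T\ge0$ be integers, let $f$ be bounded, and suppose that $V_T(y)<\infty$. Put $\theta=1-(1-1/N)^{T+1}$. Then*

$$\max_{0\le n\le T}\mathsf E\big((\widehat\pi_n^Nf-\pi_nf)^2\big)\le8\|f\|^2e^{V_T(y)}\,\theta. \tag{5.1}$$

*In particular, for $0<\varepsilon\le1$,*

$$\max_{0\le n\le T}\mathsf P\big\{|\widehat\pi_n^Nf-\pi_nf|>\varepsilon\big\}\le\frac{2\max(4\|f\|^2,1)\,e^{V_T(y)}}{\varepsilon^4}\,\theta, \tag{5.2}$$

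*and*

$$\max_{0\le n\le T}\mathsf E|\widehat\pi_n^Nf-\pi_nf|\le4\|f\|\,e^{V_T(y)/2}\,\theta^{1/2}. \tag{5.3}$$

*Proof.* Let $t=(T+1)/N$. The error never exceeds $2\|f\|$, so by (4.2) its mean square is at most $4\|f\|^2e^{V_T}\min(1,t)$. Also $1-\theta\le e^{-t}\le1/(1+t)$, whence

$$\min(1,t)\le\frac{2t}{1+t}\le2\theta.$$

This proves (5.1). Chebyshev's inequality gives (5.2), even with $\varepsilon^2$ in place of $\varepsilon^4$. The Cauchy–Schwarz inequality gives (5.3), even with $\sqrt8$ in place of 4. □

The convergence of moments and the estimate averaged over the observations follow as in [4, Section 6].

**Corollary 5.1.** *Let $f$ be bounded, let $0\le n\le T$, and let $r,\varepsilon,M>0$. Write $\Delta_n^N=|\widehat\pi_n^Nf-\pi_nf|$.*

1. *If $V_T(y)<\infty$, then*
$$\mathsf P\{\Delta_n^N>\varepsilon\}\le\frac{4(T+1)\|f\|^2e^{V_T(y)}}{N\varepsilon^2},\qquad \lim_{N\to\infty}\mathsf E\big((\Delta_n^N)^r\big)=0.$$
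2. *If $V_T(Y)<\infty$ almost surely, then $\tilde{\mathsf E}\big((\Delta_n^N)^r\big)\to0$ as $N\to\infty$.*
3. *If $\alpha=\tilde{\mathsf E}V_T(Y)<\infty$, then*
$$\tilde{\mathsf P}\{\Delta_n^N>\varepsilon\}\le\frac1M+\frac{4(T+1)\|f\|^2e^{M\alpha}}{N\varepsilon^2}.$$

*Proof.* The bound in 1 follows from (4.2) and Chebyshev's inequality. The limit follows because $\Delta_n^N\le2\|f\|$. Dominated convergence in $y$ then gives 2. For 3, integrate the bound in 1 over $\{V_T(Y)\le M\alpha\}$. The complement of this event has probability at most $1/M$, by Markov's inequality. □

**Remark 5.1.** Two examples, not needed for the proofs, complete the comparison with the normalised induction.

First let $h$ be constant, let $K$ be the identity, and let $\nu$ be uniform on two points at which $f$ takes the values $1$ and $-1$, with $\|f\|=1$. Then $V_n=0$ and $\pi_nf=0$. The mean square error $a_n$ satisfies $a_0=1/N$ and $a_n=(1-1/N)a_{n-1}+1/N$, so that $a_T=\theta$. Here (5.1) is exact up to the factor 8, for all $N$ and $T$, whereas the constant from the normalised induction grows exponentially in $T$.

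Next, the loss at each normalisation cannot be removed by a better Lipschitz estimate of the correction step. On three points take $K$ to be the identity, $\pi=(\frac12,\frac12,0)$ and $G=(1,1,0)$, so that $v=1$. Let $\mu$ equal $(\frac23,0,\frac13)$ or $(0,\frac23,\frac13)$ with equal probabilities. The squared distance used in [10] is

$$\sup_{\|f\|\le1}\mathsf E\big((\mu f-\pi f)^2\big)=\frac59,$$

as one checks on the functions with values $\pm1$, which suffice by convexity. Reweighting by $G$ and normalising leaves $\pi$ unchanged and turns $\mu$ into a point mass, so the squared distance becomes 1. By contrast, reweighting by this $G$ without normalising cannot increase $D$. This is why we normalise only once, in (4.4).
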